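# Global Convergence of Structural EM for Bayesian Networks using Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to learn a Bayesian network structure from incomplete data with the structural Expectation-Maximization (EM) method, when the maximization step is solved by an exact or anytime algorithm. The method never decreases the score, but it may stop at a wrong graph. We prove that it converges globally when the rate of missing values is below a threshold that does not depend on the number of variables. If moral graphs have degree at most $\Delta$, and each variable takes each state with probability at least $\beta$ given the others, the threshold has order $1/(\Delta\log(1/\beta))$, and this order is optimal. Values may be missing at random under an unknown mechanism, and no record needs to be complete. From any starting network, logarithmically many exact iterations reach the parametric rate of estimation, up to logarithmic factors. For large samples from a faithful network, they find the true equivalence class, which is also globally optimal for the Bayesian Information Criterion of the incomplete data. Under a smaller threshold, the guarantees extend to searches over all trees or all networks of bounded treewidth.

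**Keywords:** Bayesian networks, structure learning, incomplete data, structural EM, structural constraints

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional table per variable. With complete data, the usual scores of a graph are sums of local terms, and a best graph can be found by dynamic programming (Silander and Myllymäki, 2006), branch and bound (de Campos and Ji, 2011) or integer programming (Cussens, 2011). Missing values destroy this decomposition. The standard remedy is structural EM (Friedman, 1997, 1998), which completes the data with the current network and then learns a new network from the expected counts.

Friedman (1998) proves that the scores converge, and remarks that little can be said about the limit. The current network fills the gaps in its own favor, so better graphs may look worse than they are. De Campos and Ji (2011) propose their anytime exact algorithm for the maximization step, so that EM itself would be the only remaining source of error. We ask when that last source can be excluded too.

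Earlier results do not settle this question. The general theory of EM gives stationary points (Wu, 1983) or convergence from a good initial guess (Balakrishnan et al., 2017). Global results concern particular models of fixed structure (Daskalakis et al., 2017; Dagan et al., 2022).

Other work avoids EM. Adel and de Campos (2017) optimize exactly over graphs and completions, which is a different objective from the likelihood of the observed values. The node-average likelihood is consistent for values missing completely at random, though not with the usual BIC penalty (Balov, 2013; Bodewes and Scutari, 2021). Goel et al. (2019) learn Ising models under independent erasures. Zou et al. (2026) give rates under general missingness at random, for the maximizer of the likelihood itself. We know of no earlier global guarantee for structural EM.

The first part of this paper proves a property of the score. The error that a sparse network makes when completing the data is at most half of its loss in observed log-likelihood, plus a sampling term. This holds for all candidate graphs and parameters at once, and needs neither faithfulness nor decay of correlations.

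The second part turns this property into global convergence. Let $\delta$ be the missing rate and $b=2+\log(1/\beta)$. If $\delta\Delta b\le 1/45$, each exact iteration halves the score deficit until it reaches the level of sampling error. An anytime solver may be stopped early, and its upper bound then controls the error of the whole procedure. If $\delta\Delta b\ge 68$ and $\beta$ is below an absolute constant, exact structural EM can stay at a wrong graph forever, however large the sample.

Section 2 gives the notation and Section 3 the constraints. Section 4 proves the properties of the score, and Section 5 analyzes the algorithm. Section 6 shows that the threshold is tight, and Section 7 concludes.

## 2. Bayesian Networks and Incomplete Data

Let $X_1,\dots,X_n$ be categorical variables with at least two states each. A network $Q$ consists of a DAG $G$ and its tables, and we also write $Q$ for its joint distribution. The number of free parameters is $t(G)$. For a set $C$ of indices, $x_C$ and $x_{-C}$ are the parts of an instantiation $x$ inside and outside $C$. Logarithms are natural, and KL is the Kullback-Leibler divergence.

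We measure error by the Bhattacharyya distance
$$d(P,Q)\doteq-\log\sum_x\sqrt{P(x)Q(x)}.$$
It is at least the squared Hellinger distance $1-\sum_x\sqrt{P(x)Q(x)}$.

A record is generated by drawing $x$ from a true network $P$, drawing a set $M$ of missing indices with probability $\mu(M\mid x)$, and reporting $z=(M,x_{-M})$. The mechanism $\mu$ is unknown. We assume that values are *missing at random* (Rubin, 1976), that is, $\mu(M\mid x)$ depends on $x$ only through $x_{-M}$. We also assume that $\mu$ has *rate at most $\delta$*:
$$\sum_{M\supseteq C}\mu(M\mid x)\le\delta^{|C|}\quad\text{for all } x \text{ and } C. \tag{1}$$
This is the local stochastic condition used in fault tolerance (Gottesman, 2014). Independent erasures satisfy both assumptions. So does visiting the variables in turn and skipping each with a probability, at most $\delta$, that depends arbitrarily on the values recorded so far (compare Robins and Gill, 1997). Complete records may then be exponentially rare in $n$, and available-case counts may be biased.

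We write $Q(z)\doteq Q(x_{-M})$, and $Q(\cdot\mid z)$ for the conditional distribution of the completions of $z$. Given independent records $z_1,\dots,z_N$, the score is
$$s(Q)\doteq\ell(Q)-w\,t(G),\qquad \ell(Q)\doteq\sum_{u=1}^N\log Q(z_u),$$
where $w\ge0$. The Bayesian Information Criterion (BIC) has $w=\frac12\log N$, and the Akaike criterion has $w=1$.

If $\ell(Q)$ is finite, the expected score of a network $Q'$ with graph $G'$ is
$$F(Q'\mid Q)\doteq\sum_{u=1}^N\sum_x Q(x\mid z_u)\log Q'(x)-w\,t(G').$$
This is an ordinary decomposable score, computed from expected counts.

## 3. Structural Constraints

The search is over all networks whose graphs lie in a class $\mathbb G$, and their tables may contain zeros. The true network $P$ has a graph $G^*\in\mathbb G$, and $t^*\doteq t(G^*)$.

Let $V$ contain the indices of all variables that can be missing. Let $G^m$ be the moral graph of $G$ restricted to $V$: two nodes are adjacent if one is a parent of the other or they share a child. Variables that are always observed thus do not count towards degrees.

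We assume that $P$ is strictly positive, which Corollary 9 relaxes. Fix $\beta\in(0,1/2]$ with
$$P(x_i\mid x_{-i})\ge\beta\quad\text{for all } x \text{ and } i\in V,\qquad\text{and put}\quad b\doteq2+\log(1/\beta).$$
If all table entries are at least $\tau$ and each node of $V$ has at most $\Delta$ children, one may take $\beta=\tau^{\Delta+1}$.

We assume that one of two conditions holds for an integer $\Delta\ge1$.

- **(A)** For every $G\in\mathbb G$, the graph $G^m$ has maximum degree at most $\Delta$, and $\delta\le 1/(45\Delta b)$.
- **(B)** The graph $(G^*)^m$ has maximum degree at most $\Delta$. For every $G\in\mathbb G$, the graph $G^m$ is $\Delta$-degenerate, meaning that each nonempty subgraph has a node of degree at most $\Delta$. Moreover $\delta\le\beta^{3/2}/(131\Delta)$.

Condition (B) allows candidate graphs of any degree. It covers the classes of all forests, all tree-augmented naive Bayes (TAN) structures with an observed class, and all networks of treewidth at most $\Delta$. The last class is used with structural EM to keep inference tractable (Scanagatta et al., 2018).

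The degree bound in (A) holds with $\Delta=D^2$ when arcs outside a super-structure of degree $D$ are prohibited. It can also be imposed directly in the branch and bound of de Campos and Ji (2011). A node with too many moral neighbors is witnessed by at most $2(\Delta+1)$ arcs, one of which must be absent, so one branches on them as on the arcs of a cycle. Pruning of dominated parent sets remains valid, because deleting arcs never violates the bound.

## 4. Properties of the Score Functions

Fix a network $Q$ with graph $G\in\mathbb G$. For a record $z$, define
$$\phi_z\doteq\log\frac{P(z)}{Q(z)},\qquad R_z\doteq\mathrm{KL}\big(Q(\cdot\mid z)\,\|\,P(\cdot\mid z)\big),$$
with $\phi_z=\infty$ and $R_z=0$ if $Q(z)=0$. Their sums over the data are the likelihood loss $\Phi(Q)=\ell(P)-\ell(Q)$ and the completion error $R(Q)$. The first lemma is the classical EM identity (Dempster et al., 1977; Friedman, 1997).

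**Lemma 1** *If $\ell(Q)$ is finite, then $s(Q')-s(Q)\ge F(Q'\mid Q)-F(Q\mid Q)$ for every $Q'$, and*
$$F(P\mid Q)-F(Q\mid Q)=s(P)-s(Q)-R(Q).$$

**Proof** We may assume that $F(Q'\mid Q)$ is finite. Substituting $Q'(x)=Q'(z_u)Q'(x\mid z_u)$, and likewise for $Q$, gives
$$F(Q'\mid Q)-F(Q\mid Q)=s(Q')-s(Q)-\sum_u\mathrm{KL}\big(Q(\cdot\mid z_u)\,\|\,Q'(\cdot\mid z_u)\big).\qquad\blacksquare$$

A global maximization therefore leaves a score deficit of at most $R(Q)$. To compare $R(Q)$ with $\Phi(Q)$, we will prove that a random record satisfies
$$\mathbb E\exp\Big(\frac{R_z-\phi_z/2}{b}\Big)\le1\qquad\text{and}\qquad \mathbb E\exp\Big(\frac{d(P,Q)}{b}-\frac{\phi_z}{2}\Big)\le1. \tag{2}$$

Until Section 4.3, $x$ ranges over instantiations with $Q(x)>0$. For $\alpha\in(0,1/2]$ and $C\subseteq V$, let $p_C=P(\cdot\mid x_{-C})$ and $q_C=Q(\cdot\mid x_{-C})$, and define
$$W(x)\doteq P(x)^{1-\alpha}Q(x)^\alpha,\qquad a_C(x)\doteq\sum p_C^{1-\alpha}q_C^{\alpha}\in(0,1],\qquad \psi_C(x)\doteq\mathrm{KL}(q_C\|p_C).$$
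The last two depend only on $x_{-C}$. For $z=(M,x_{-M})$ with $Q(z)>0$, we have
$$R_z=\psi_M(x),\qquad P(z)^{1-\alpha}Q(z)^\alpha=\sum_{x_M}\frac{W(x)}{a_M(x)}. \tag{3}$$

Call a family of disjoint subsets of $V$ *separated* if no edge of $(G^*)^m$ or $G^m$ joins two of its members.

**Lemma 2** *If $\mathcal C$ is separated and has union $A$, then $a_A=\prod_{C\in\mathcal C}a_C$ and $\psi_A=\sum_{C\in\mathcal C}\psi_C$. Moreover,*
$$\sum_xW(x)\prod_{C\in\mathcal C}\frac1{a_C(x)}\le1.$$

**Proof** Each table of either network involves at most one member of $\mathcal C$. Hence $p_A=\prod_Cp_C$ and $q_A=\prod_Cq_C$, which gives the identities. By (3), the sum equals $\sum_{x_{-A}}P(x_{-A})^{1-\alpha}Q(x_{-A})^\alpha$. This is at most one by Hölder's inequality. ■

The next lemma adapts a known comparison of KL with Hellinger distance (Birgé and Massart, 1998).

**Lemma 3** *For nonempty $C\subseteq V$, we have $p_C\ge\beta^{|C|}$ and*
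$$\psi_C\le|C|\log(1/\beta),\qquad \psi_C\le b|C|\,(1-a_C)/\alpha .$$

**Proof** The probability of $x_i$ given any set of other variables is an average of values $P(x_i\mid x_{-i})$. The chain rule gives $p_C\ge\beta^{|C|}$, and the first bound on $\psi_C$ follows.

For $v\ge0$ we claim that
$$2v^2\log v-v^2+1\le(2+2\max\{0,\log v\})(v-1)^2.$$
For $0<v\le1$, the right side minus the left side, divided by $v^2$, vanishes at $1$ and has derivative $-2(v-1)^2/v^3\le0$. The case $v=0$ follows by continuity. For $v\ge1$ the claim reads $2(2v-1)\log v\le(3v-1)(v-1)$, which follows from $2\log v\le v-1/v$ and $v+1/v\ge2$.

Concavity of $v^{2\alpha}$ also gives $\alpha(v-1)^2\le1-\alpha+\alpha v^2-v^{2\alpha}$. Put $v=\sqrt{q_C/p_C}\le\beta^{-|C|/2}$ and average both inequalities under $p_C$. We obtain $\psi_C\le(2+|C|\log(1/\beta))(1-a_C)/\alpha$. ■

We also use an expansion over connected sets, as in the polymer models of statistical physics. Given a graph on $V$, let $\mathrm{comp}(M)$ be the components of the subgraph induced by $M$. For numbers $u_C\ge0$, expanding the product and applying (1) gives
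$$\sum_M\mu(M\mid x)\prod_{C\in\mathrm{comp}(M)}(1+u_C)\le\sum_{\mathcal C}\prod_{C\in\mathcal C}\delta^{|C|}u_C . \tag{4}$$
Here $\mathcal C$ ranges over families of disjoint, mutually non-adjacent, nonempty connected sets, including the empty family.

The idea is to compare the true missing set with a denser artificial one. From now on, $A$ is a random set containing each element of $V$ independently with probability $\rho=1/(2\Delta+1)$. Note that
$$\rho(1-\rho)^{2\Delta}\ge\sigma\doteq\frac1{3e\Delta}.$$

### 4.1 Graphs of Bounded Degree

**Lemma 4** *Condition (A) implies both inequalities in (2).*

**Proof** Take components in the union of $(G^*)^m$ and $G^m$, which has degree at most $2\Delta$. The components of any set are then separated. Let $1/(2b)\le\alpha\le1/2$, and suppose that
$$0\le y_C(x)\le|C|\min\{1,(1-a_C(x))/\alpha\}.$$
We first show that
$$\sum_xW(x)\sum_M\mu(M\mid x)\prod_{C\in\mathrm{comp}(M)}\frac{e^{y_C(x)}}{a_C(x)}\le1. \tag{5}$$

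By convexity, $e^{y_C}-1\le(e^{|C|}-1)y_C/|C|$, so $e^{y_C}-a_C\le(1-a_C)e^{|C|}/\alpha$. Writing $u_C=e^{y_C}/a_C-1$ and $v_C=1/a_C-1$, we get $u_C\le(e/\alpha)^{|C|}v_C$. Since $6e^2<45$, condition (A) gives $\delta e/\alpha\le\sigma$. By (4), the sum over $M$ in (5) is at most
$$\sum_{\mathcal C}\prod_{C\in\mathcal C}\sigma^{|C|}v_C .$$

A family $\mathcal C$ in this sum is contained in $\mathrm{comp}(A)$ whenever $A$ contains its union and none of the at most $2\Delta\sum_C|C|$ outside neighbors. This has probability at least $\prod_C\sigma^{|C|}$. The last display is therefore at most
$$\mathbb E_A\prod_{C\in\mathrm{comp}(A)}(1+v_C)=\mathbb E_A\prod_{C\in\mathrm{comp}(A)}\frac1{a_C}.$$
Multiplying by $W(x)$, summing, and applying Lemma 2 proves (5).

Take $\alpha=1/(2b)$ and $y_C=\psi_C/b$, which Lemma 3 permits. As $\mu(M\mid x)$ does not depend on $x_M$, Lemma 2 and (3) turn the left side of (5) into $\mathbb E\exp(R_z/b-\alpha\phi_z)$. This proves the first inequality.

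Next take $\alpha=1/2$ and $h_C=-\log a_C$. Since $a_C\ge\beta^{|C|/2}$ and $h\le(1+h)(1-e^{-h})$ for $h\ge0$, we have $h_C\le(1-a_C)\,b|C|/2$. So $y_C=2h_C/b$ is permitted, and (5) becomes
$$\sum_{x,M}W(x)\mu(M\mid x)\,a_M(x)^{-(1+2/b)}\le1.$$
The weights $W(x)\mu(M\mid x)$ have total mass $e^{-d(P,Q)}$. By (3), Hölder's inequality and $b\ge2$,
$$\mathbb E e^{-\phi_z/2}=\sum_{x,M}\frac{W(x)\mu(M\mid x)}{a_M(x)}\le e^{-2d(P,Q)/(b+2)}\le e^{-d(P,Q)/b}.\qquad\blacksquare$$

### 4.2 Degenerate Graphs

If $Q$ has nodes of large degree, its completions need not split into small independent parts. Those of $P$ still do.

**Lemma 5** *Condition (B) implies both inequalities in (2).*

**Proof** Take $\alpha=1/2$, and take connected sets and components in $(G^*)^m$ alone. Define
$$S(x)\doteq\sum_{C\text{ connected}}\sigma^{|C|}\log\frac1{a_C(x)},\qquad \Psi_M(x)\doteq\sum_{C\in\mathrm{comp}(M)}\psi_C(x).$$

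By degeneracy, the edges of $G^m$ can be oriented with out-degree at most $\Delta$. Say that a connected set $C$ is *selected* if $C\subseteq A$ and no node of $A\setminus C$ is a neighbor of $C$ in $(G^*)^m$ or an out-neighbor of $C$. This has probability at least $\sigma^{|C|}$. Selected sets are components of $A$. No edge of $G^m$ joins two of them, since it would point out of one. They are thus separated, and Lemma 2 with Jensen's inequality over $A$ gives
$$\sum_xW(x)e^{S(x)}\le1. \tag{6}$$

The distribution $P(\cdot\mid z)$ is a product over $\mathrm{comp}(M)$. The entropy of $Q(\cdot\mid z)$ is at least the sum of the entropies of each component given the others. Together these facts give the standard tensorization bound $R_z\le\mathbb E_{Q(\cdot\mid z)}\Psi_M$. Writing $R_z=\frac32R_z-\frac12R_z$ and using Jensen's inequality,
$$e^{R_z}\le\exp\mathbb E_{Q(\cdot\mid z)}\Big[\tfrac32\Psi_M(x)+\tfrac12\log\frac{P(x\mid z)}{Q(x\mid z)}\Big]\le\sum_{x_M}\sqrt{P(x\mid z)Q(x\mid z)}\;e^{\frac32\Psi_M(x)}.$$
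Because values are missing at random, it follows that
$$\mathbb E e^{R_z-\phi_z/2}\le\sum_xW(x)\sum_M\mu(M\mid x)e^{\frac32\Psi_M(x)}. \tag{7}$$

Put $u_C=e^{3\psi_C/2}-1$. Convexity, Lemma 3 and $b\le4\log(1/\beta)$ give
$$u_C\le\frac{\psi_C\,\beta^{-3|C|/2}}{|C|\log(1/\beta)}\le8\beta^{-3|C|/2}(1-a_C).$$
Condition (B) gives $\delta\beta^{-3/2}\le\sigma/16$, so $\sum_C\delta^{|C|}u_C\le S(x)/2$. By (4), the sum over $M$ in (7) is at most $e^{S(x)/2}$. The Cauchy-Schwarz inequality and (6) now give
$$\mathbb E e^{R_z-\phi_z/2}\le\Big(\sum_xW(x)\Big)^{1/2}=e^{-d(P,Q)/2}.$$
The first inequality in (2) follows by concavity of the power $1/b$. The second follows from $R_z\ge0$ and $b\ge2$. ■

### 4.3 All Networks at Once

The iterates of EM depend on the data, so we need (2) uniformly in $Q$. We use a finite net, in the manner of Barron and Cover (1991). Let
$$L\doteq2+\log\frac1{\min_xP(x)},\qquad t_{\max}\doteq\max_{G\in\mathbb G}t(G).$$
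There are at most $e^L$ instantiations, so $n\le2L$. Also $R_z\le L$ and $d(P,Q)\le L/2$. If the table entries of $P$ are at least $\tau$, then $L\le2+n\log(1/\tau)$.

**Theorem 6** *Assume (A) or (B). There is a function $\Xi\ge0$ of the data such that, for every data set and every network $Q$ with graph in $\mathbb G$,*
$$R(Q)\le\tfrac12\Phi(Q)+b\,\Xi,\qquad \frac Nb\,d(P,Q)\le\tfrac12\Phi(Q)+\Xi. \tag{8}$$
*Moreover $\mathbb Ee^{\Xi}\le e^\Lambda$, where $\Lambda\doteq\log|\mathbb G|+c\,t_{\max}\log(NL)$ and $c$ is an absolute constant.*

**Proof** Put $\xi=1/(64nN^2L)$ and $B=4NL+2\log(1/\xi)$. Round each table entry of $Q$ up to the grid $\{e^{-i\xi}:0\le i\le\lceil B/\xi\rceil\}$ and renormalize. Call the result $\tilde Q$. Each normalizing constant lies in $[1,e^{2\xi}]$, so for all $x$,
$$e^{-2n\xi}Q(x)\le\tilde Q(x)\le e^{n\xi}Q(x)+e^{-B}. \tag{9}$$
The possible results form a set that does not depend on the data and has at most $|\mathbb G|(\lceil B/\xi\rceil+1)^{2t_{\max}}$ elements. Summing over this set, define
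$$\Xi\doteq2+\log\Big(1+\sum_{\tilde Q}\Big[e^{(R(\tilde Q)-\Phi(\tilde Q)/2)/b}+e^{Nd(P,\tilde Q)/b-\Phi(\tilde Q)/2}\Big]\Big).$$
By (2) and independence of the records, each exponential has expectation at most one. This bounds $\mathbb Ee^\Xi$. Each $\tilde Q$ satisfies (8) with $\Xi-2$ in place of $\Xi$.

If $\Phi(Q)>2NL$, then (8) holds because both left sides are at most $NL$. Otherwise it suffices to prove
$$\Phi(\tilde Q)\le\Phi(Q)+1,\qquad d(P,Q)\le d(P,\tilde Q)+1/N,\qquad R(Q)\le R(\tilde Q)+1.$$
The first is immediate from (9). For the second, (9) and $e^{-d(P,Q)}\ge e^{-L/2}$ give
$$e^{-d(P,\tilde Q)}\le e^{n\xi/2}e^{-d(P,Q)}+e^{(L-B)/2}\le e^{2n\xi}e^{-d(P,Q)}.$$

For the third, note that $\ell(Q)\ge-3NL$, so $Q(z)\ge e^{-3NL}$ for each record $z$ in the data. By (9),
$$\tilde Q(z)\le e^{n\xi}Q(z)+e^{L-B}\le e^{2n\xi}Q(z).$$
Hence $\tilde Q(\cdot\mid z)=(1-\zeta)Q(\cdot\mid z)+\zeta\nu$, where $\zeta=4n\xi$ and $\nu$ is some distribution. The entropy of this mixture exceeds the weighted mean of the two entropies by at most the binary entropy of $\zeta$, which is at most $2\sqrt\zeta$. Thus $R_z(\tilde Q)\ge(1-\zeta)R_z(Q)-2\sqrt\zeta$. Summing over the records gives $R(Q)-R(\tilde Q)\le N(\zeta L+2\sqrt\zeta)\le1$. ■

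## 5. Constrained Structural EM Algorithm

Fix $\gamma\in(0,1]$. Start from any network $Q_0$ with graph in $\mathbb G$ that gives positive probability to every record. For $j=0,1,\dots$, do the following.

1. Compute expected counts under $Q_j$.
2. Run a complete-data solver on $F(\cdot\mid Q_j)$ over $\mathbb G$. Stop when it has a network $Q_{j+1}$, with graph $G_{j+1}$, and an upper bound $\overline F_j$ on the optimum such that
$$F(Q_{j+1}\mid Q_j)-F(Q_j\mid Q_j)\ge\gamma\,g_j,\qquad g_j\doteq\overline F_j-F(Q_j\mid Q_j).$$

The choice $\gamma=1$ is structural EM with exact maximization. For $\gamma<1$, an anytime solver may stop once it has certified a fraction $\gamma$ of the possible improvement. The algorithm uses none of $\mu$, $\delta$ and $\beta$. By Lemma 1 the score never decreases, so step 1 is always defined.

**Theorem 7** *Assume (A) or (B). Let $K=NL$ if $\gamma=1$, and $K=1+|s(Q_0)|$ otherwise. Put*
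$$J\doteq1+\frac2\gamma\log K,\qquad \Gamma\doteq1+wt^*+(b+1)\Xi.$$
*Every run satisfies, for all $j\ge J$,*
$$d(P,Q_j)\le\frac{b\,\Gamma}{N},\qquad \max_Qs(Q)-s(Q_j)\le2\Gamma.$$
*For every $j\ge0$, the same bounds hold with $\Gamma+g_j$ in place of $\Gamma$. With probability at least $1-\eta$, we have $\Xi\le\Lambda+\log(1/\eta)$.*

**Proof** Let $e_j=s(P)-s(Q_j)$. Lemma 1 gives $g_j\ge e_j-R(Q_j)$ and $e_{j+1}\le e_j-\gamma g_j$, so
$$e_{j+1}\le(1-\gamma)e_j+\gamma R(Q_j). \tag{10}$$
If $\gamma=1$, then $e_1\le R(Q_0)\le K$. Otherwise $e_1\le e_0\le K$, because $s(P)\le0$.

Since $\Phi(Q_j)\le e_j+wt^*$, Theorem 6 gives
$$R(Q_j)\le\tfrac12(e_j+wt^*)+b\Xi. \tag{11}$$
By (10) and induction,
$$e_j\le(1-\gamma/2)^{j-1}K+wt^*+2b\Xi.$$
The first term is at most one when $j\ge J$. For any $j$, combining (11) with $e_j\le g_j+R(Q_j)$ gives instead $e_j\le2g_j+wt^*+2b\Xi$.

The second inequality of (8) yields $Nd(P,Q_j)/b\le(e_j+wt^*)/2+\Xi$. It also yields $\Phi(Q)\ge-2\Xi$ for every $Q$, and so $\max_Qs(Q)\le s(P)+wt^*+2\Xi$. Substituting either bound on $e_j$ proves the inequalities. The last claim is Markov's inequality for $e^\Xi$. ■

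For example, take BIC, at most $k$ parents per node and at most $r$ states per variable. With probability at least $1-\eta$, after $O(\log(NL))$ exact iterations from any start,
$$d(P,Q_j)=O\Big(b^2\,\frac{n\,r^{k+1}\log(NL)+\log(1/\eta)}{N}\Big).$$
Up to logarithmic factors, this is the number of parameters divided by the sample size. For forests and TANs, step 1 is inference in a tree and step 2 is a spanning forest or spanning tree problem (Chow and Liu, 1968). The whole procedure then takes polynomially many arithmetic operations.

With BIC, we can also identify the graph. Recall that $P$ is *faithful* to $G^*$ if its conditional independences are exactly those implied by $G^*$.

**Theorem 8** *Fix $P$, $\mu$ and $\mathbb G$ satisfying (A) or (B), and use BIC. Suppose that no graph in $\mathbb G$ represents $P$ with fewer than $t^*$ parameters. With probability tending to one as $N\to\infty$, in every run and for all $j\ge3+(4/\gamma)\log(NK)$, the graph $G_j$ represents $P$ and has exactly $t^*$ parameters.*

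*If $P$ is faithful to $G^*$, then these graphs are Markov equivalent to $G^*$ and are globally optimal structures for the score $s$.*

**Proof** Let $p$ be the distribution of a record and $\hat p$ its empirical version. Sums below run over the support of $p$. The statistic $\chi=N\sum_z(\hat p(z)-p(z))^2/p(z)$ has bounded expectation. Hence, with probability tending to one,
$$\Xi\le\Lambda+\log N,\qquad \hat p\le\tfrac98p,\qquad 12\chi+1<w.$$
Assume these inequalities, and let $N$ be large.

For $j\ge J$, Theorem 7 and its proof give $d(P,Q_j)=O(\log N/N)$ and $e_j\le N$. There are finitely many graphs, and each represents a compact set of distributions. So $G_j$ represents $P$, and therefore
$$e_j-\Phi(Q_j)=w\,(t(G_j)-t^*)\ge0. \tag{12}$$

Let $y_z=Q_j(z)/P(z)$. These ratios tend to one uniformly, and $\sum_zp(z)y_z=1$. Thus
$$\kappa\doteq N\,\mathbb E\phi_z=N\sum_zp(z)(y_z-1-\log y_z)\ge\frac N3\sum_zp(z)\log^2y_z,$$
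where the expectation is over a new record with $Q_j$ held fixed. By the Cauchy-Schwarz inequality,
$$\Phi(Q_j)\ge\kappa-\sqrt{3\chi\kappa}\ge\tfrac34\kappa-3\chi. \tag{13}$$
Jensen's inequality in (2) gives $\mathbb ER_z\le\frac12\mathbb E\phi_z$. Using $\hat p\le\frac98p$, (13) and (12), we obtain
$$R(Q_j)\le\tfrac9{16}\kappa\le\tfrac34(e_j+3\chi).$$

Now (10) gives $e_{j+1}\le(1-\gamma/4)e_j+\frac94\gamma\chi$. After $\lceil(4/\gamma)\log N\rceil$ further steps, $e_j\le9\chi+1$. By (12) and (13),
$$w\,(t(G_j)-t^*)\le12\chi+1<w,$$
so $t(G_j)=t^*$.

If $P$ is faithful to $G^*$, every DAG that represents $P$ is equivalent to $G^*$ or has more parameters (Chickering, 2002). So $G_j$ is equivalent to $G^*$. By Lemma 1, the constant sequence at a global maximizer of $s$ is itself a run with $\gamma=1$, so its graph is also equivalent to $G^*$. Equivalent graphs have the same best score. ■

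The inequalities of Theorem 7 hold for every data set, so they remain useful when the model is wrong.

**Corollary 9** *Take $\gamma=1$ and $j\ge J$.*

*(i) Let $P$ and $\mu$ satisfy (A) or (B). Suppose that the data have any distribution whose KL divergence from that of $N$ records generated by $P$ and $\mu$ is at most $N\epsilon$. Then*
$$\mathbb E\,d(P,Q_j)\le b(b+1)\epsilon+\frac bN\big(1+wt^*+(b+1)\Lambda\big).$$

*(ii) Fix $\Delta$ and $r$. Suppose that variables have at most $r$ states, and that all graphs in $\mathbb G$ have full moral graphs of degree at most $\Delta$. Let the records come from any network $P_0$ with graph in $\mathbb G$, possibly with zeros, and a mechanism as in Section 2. If $w=o(N)$ and $\delta$ is small enough, the expected squared Hellinger distance from $P_0$ to $Q_j$ is at most $n\,e^{-\Omega(1/\delta)}+o(1)$ as $N\to\infty$. Here $J=O(\log(nN/\delta))$.*

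**Proof** The Donsker-Varadhan inequality states that $\mathbb E_\nu\Xi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\Xi$ for any distributions $\nu,\nu'$. It gives $\mathbb E\,\Xi\le N\epsilon+\Lambda$, which proves (i).

For (ii), put $b=1/(45\delta\Delta)$, $\beta=e^{2-b}$ and $\lambda=r\beta^{1/(\Delta+1)}$. For small $\delta$ we have $\lambda\le1/2$. Obtain $P$ from $P_0$ by mixing each local distribution with the uniform one, with weight $\lambda$ on the latter. Its table entries are at least $\lambda/r$, so (A) holds and $L=O(n/\delta)$. Also $\mathrm{KL}(P_0\|P)\le2n\lambda$, and hiding values cannot increase this divergence. Part (i) and the triangle inequality for Hellinger distance give the bound $O(b^2n\lambda)+o(1)$. ■

## 6. Tightness of the Threshold

We now show that both $\Delta$ and $\log(1/\beta)$ are needed in condition (A). The example uses independent erasures and an ordinary limit on the number of parents. For $\Delta=2$, it is a search over forests on three nodes.

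**Theorem 10** *Let $\Delta\ge2$, $\beta\le e^{-32}$ and $68/(\Delta b)\le\delta<1$. Let $\mathbb G$ consist of all DAGs on $\Delta+1$ binary variables with at most $\Delta-1$ parents per node. There are networks $P$ and $Q^\circ$ with graphs in $\mathbb G$, with $P(x_i\mid x_{-i})\ge\beta$ for all $i$ and $x$, and independent erasures of rate at most $\delta$, for which the following holds.*

*If $w=o(N)$, then with probability tending to one, every run started at $Q^\circ$ visits only graphs that cannot represent $P$. All its iterates have squared Hellinger distance at least $\beta^{1/4}/4$ from $P$.*

**Proof** Put $k=\Delta-1$ and $\varepsilon=\beta^{1/4}\le e^{-8}$. The variables are $X,Y,U_1,\dots,U_k$, and $T$ denotes the parity of $U_1,\dots,U_k$.

Under $P$, the pair $(X,Y)$ equals $(1,0)$, $(1,1)$ and $(0,1)$ with probabilities $\varepsilon$, $\varepsilon$ and $\varepsilon^2$, and equals $(0,0)$ otherwise. The parity $T$ is $Y$ flipped with probability $\varepsilon^2$. Given $X,Y,T$, the vector $(U_i)$ is uniform subject to its parity. Every value of $(X,Y,T)$ has probability at least $\varepsilon^4=\beta$, which gives the bound on the conditionals. The graph has an arc from $X$ to $Y$, and $U_k$ has parents $Y,U_1,\dots,U_{k-1}$.

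Define $Q^\circ$ in the same way, but draw $T$ from $P(T\mid X)$. Thus $X$ replaces $Y$ as a parent of $U_k$. The event $T\ne Y$ has probability $\varepsilon^2$ under $P$ and at least $\varepsilon$ under $Q^\circ$, so their squared Hellinger distance exceeds $\varepsilon/3$.

Erase each $U_i$ independently with probability $\delta$. The hypotheses give $k\delta\ge8/\log(1/\varepsilon)$. A record is therefore incomplete with probability
$$\omega\doteq1-(1-\delta)^k\ge\tfrac12\min\{1,k\delta\}\ge\frac4{\log(1/\varepsilon)}.$$
Whenever some $U_i$ is missing, $P$ and $Q^\circ$ agree on the observed variables. So a random record completed by $Q^\circ$ has distribution $\bar P=(1-\omega)P+\omega Q^\circ$.

*The completed data prefer a wrong graph.* Entropies $H$ and mutual informations $I$ now refer to $\bar P$, under which $(X,Y)$ and $(X,T)$ are distributed as under $P$. Given $X=1$, each of $Y$ and $T$ is uniform. Given $X=0$, each equals one with probability at most $3\varepsilon^2$. With $H_2$ the binary entropy,
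$$H(T\mid X),\ H(Y\mid X)\le2\varepsilon\log2+H_2(3\varepsilon^2)<2\varepsilon.$$
Each of the events $(Y,T)=(0,1)$ and $(Y,T)=(1,0)$ has probability between $\omega\varepsilon/2$ and $\varepsilon/2+3\varepsilon^2$. Hence $\bar P(T=1\mid Y=0)$ and $\bar P(Y=1\mid T=0)$ are at most $\varepsilon$, and
$$H(T\mid Y),\ H(Y\mid T)\ge\frac{\omega\varepsilon}2\log\frac1\varepsilon\ge2\varepsilon.$$

Let $I_0=I(Y;T\mid X)$, so that $I_0=\mathrm{KL}(\bar P\|Q^\circ)<2\varepsilon$. The mutual information of each pair of variables, given all the others, is as follows.

| Pair | Conditional mutual information |
|---|---|
| $Y,U_i$ | $I_0$ |
| $X,U_i$ | $I_0+H(T\mid Y)-H(T\mid X)>I_0$ |
| $X,Y$ | $I_0+H(Y\mid T)-H(Y\mid X)>I_0$ |
| $U_i,U_{i'}$ | $\log2-H(T\mid X,Y)>I_0$ |

In any graph of $\mathbb G$, the last node of a topological order lacks some other node as a parent. The graph makes this pair independent given the rest. So for every network $Q$ on that graph, $\mathrm{KL}(\bar P\|Q)$ is at least the entry of that pair.

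The completed empirical distribution is continuous in $(\hat p,Q_j)$ near $(p,Q^\circ)$, and the inequalities in the table are strict. Hence there is an open neighborhood $\mathcal U$ of $Q^\circ$ with the following property. If $\hat p$ is close enough to $p$, $w/N$ is small enough, and $Q_j\in\mathcal U$, then any step that does not decrease $F$ selects a graph making $Y$ independent of some $U_i$ given the rest. Such a graph cannot represent $P$. We shrink $\mathcal U$ so that its members have squared Hellinger distance at least $\varepsilon/4$ from $P$.

*The run stays in $\mathcal U$.* Let $\mathcal M$ be the compact set of distributions in which $Y$ is independent of some $U_i$ given the rest. Then $Q^\circ$ is the unique maximizer of $\sum_zp(z)\log Q(z)$ over $\mathcal M$. Indeed, it maximizes the contribution of each incomplete pattern, where it agrees with $P$. Complete records contribute $(1-\omega)\sum_xP(x)\log Q(x)$. For each $i$, the unique maximizer of this term under the corresponding independence keeps the marginal of $P$ without $U_i$, and the conditional of $U_i$ given the other variables except $Y$. That distribution is $Q^\circ$.

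By compactness, if $\hat p$ is close enough to $p$ and $w/N$ is small enough, every $Q\in\mathcal M$ with $s(Q)\ge s(Q^\circ)$ lies in $\mathcal U$. The score never decreases, so induction keeps every iterate in $\mathcal U\cap\mathcal M$. The required closeness of $\hat p$ holds with probability tending to one. ■

Thus no positive missing rate is safe for all networks, even for trees. Taking $b=68/(\delta\Delta)$ gives a lasting error of $e^{-O(1/\delta)}$, so the exponential dependence in Corollary 9(ii) is also of the right order.

## 7. Conclusions

Below a threshold that does not depend on the size of the network, exact structure learning passes its global guarantee on to structural EM. The method then converges geometrically from any start, and an anytime solver's upper bound controls the remaining error. With BIC, faithfulness and enough data, it returns the true equivalence class. For bounded degree, the threshold is determined up to an absolute constant once $\beta$ is small.

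The results have limits. The constants are conservative and have not been optimized. We bound the number of iterations, and for general classes each iteration can still be expensive. The true network must have bounded degree among the variables that can be missing, and a bound on the number of parents alone does not make the candidate graphs degenerate. It remains open whether these two restrictions can be removed, and whether the power of $\beta$ in condition (B) can be replaced by a logarithmic dependence.
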